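# On Generalized Policy Iteration for Time-Delay and Distributed-Parameter Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies integral generalized policy iteration (I-GPI) with exact backups for linear quadratic regulation on a Hilbert space. The plant is exponentially stabilizable and detectable, with bounded input and weighting operators. For retarded time-delay systems and parabolic systems, we prove that I-GPI converges exponentially in operator norm from every positive semidefinite initial operator and for every finite update horizon. No stabilizing initial policy is needed. Here, parabolic means an analytic semigroup with either a Schatten-class resolvent, or a compact resolvent and finitely many inputs. Both results follow from one theorem whose constants do not involve the state dimension. It assumes that the reachable part of the plant can be stabilized at any rate and that the initial Riccati residual has an upper bound of Hilbert–Schmidt type. The second assumption cannot be dropped: for every horizon, we construct a stable single-input transport equation on which I-GPI starts with the optimal policy and diverges at least doubly exponentially.**

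## I. Introduction

Generalized policy iteration (GPI) alternates a partial evaluation of the current policy with a greedy improvement [2]. Its continuous-time form, integral GPI (I-GPI) [3], makes $k$ backups over a time horizon $T$ before each improvement. It connects integral value iteration ($k=1$) [4] with integral policy iteration ($k=\infty$) [5], which for linear quadratic regulation (LQR) is Kleinman's method [6]. With finite $k$, the evaluation is defined even for a destabilizing policy. This matters when the internal dynamics are unknown and no stabilizing gain is at hand.

Lee, Chun, Park, and Choi [1] showed that I-GPI depends only on the *update horizon* $\gamma=kT$. They gave local stability and convergence criteria and asked for global ones. Later work [7] obtained convergence under matrix inequalities that make the iterates monotone, as in the discrete-time theory [8]. Other approaches avoid a stabilizing start by changing the algorithm, using vanishing steps with resets [9] or a finite-horizon bootstrap [10].

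Unknown internal dynamics may also contain delays or diffusion, and so have no finite order. Kleinman's method is well understood for such plants [11]–[14], but it needs a stabilizing initial feedback. Value iteration for delay systems [15] removes that need by following the differential Riccati equation, the formal limit $\gamma\to0$. We know of no global convergence theorem for such plants at a fixed finite horizon.

This paper provides one. First, Theorem 1 proves exponential convergence for every $\gamma$, with dimension-free constants, under rapid stabilizability and a one-sided condition on the initial residual. Second, Corollary 1 deduces convergence from *every* positive semidefinite start for retarded and parabolic systems. Finally, Theorem 2 shows that this conclusion is false for a stable transport equation.

The proof rests on the positivity of $B^*P_iB$, where $B$ is the input operator and $P_i$ the $i$-th value operator. This quantity can gain only a fixed trace per iteration, so it can suffer a large loss only in a minority of iterations. In all other iterations, we show that a large value operator must shrink sharply, whether or not the policy is stabilizing. Three ingredients are borrowed: the identities in Lemma 2 are operator versions of those in [1], propagating a residual bound along past policies is familiar from modified policy iteration [16], and adding a detectability storage function to the value is a device of [17].

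*Notations:* Hilbert spaces are separable, and real or complex. We write $|\cdot|$ for vector norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the norm of $L^p(0,\gamma)$. For self-adjoint $P$, $P[x]:=\langle Px,x\rangle$. If $|e^{Gt}x|\le Me^{-\omega t}|x|$ on an invariant subspace, with $M\ge1$, the *adapted norm* is $\sup_{t\ge0}e^{\omega t}|e^{Gt}x|$. It lies between $|x|$ and $M|x|$, and in this norm $e^{Gt}$ is bounded by $e^{-\omega t}$.

## II. Related Topics on LQR in Hilbert Space

### A. Optimal Value & Riccati Residual

Consider
$$\dot x=Ax+Bu,\qquad J_t:=\int_0^t\big(S[x(\tau)]+|u(\tau)|^2\big)\,d\tau, \tag{1}$$
where $A$ generates a $C_0$-semigroup on $\mathcal X$, and $B:\mathcal U\to\mathcal X$ and $S\ge0$ are bounded. A coercive input weight $R$ is absorbed by replacing $B$ with $BR^{-1/2}$. A *trajectory* is a mild solution with locally square-integrable input. Throughout, $(A,B,S^{1/2})$ is exponentially stabilizable and detectable.

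For bounded self-adjoint $P$ and $x\in D(A)$, define
$$Ric(P)[x]:=2\,\mathrm{Re}\langle Ax,Px\rangle+S[x]-|B^*Px|^2 .$$
Every bounded gain $K$ then satisfies
$$2\,\mathrm{Re}\langle (A-BK)x,Px\rangle+S[x]+|Kx|^2=Ric(P)[x]+|(K-B^*P)x|^2. \tag{2}$$

By [18, Thm. 6.2.7], $Ric(P)=0$ has a unique solution $P_\star\ge0$, and $K_\star:=B^*P_\star$ is exponentially stabilizing. With $A_\star:=A-BK_\star$, fix any $\alpha>0$ and $M_\star$ such that
$$\|e^{A_\star t}\|\le M_\star e^{-\alpha t}, \tag{3}$$
and let $|\cdot|_\star$ be the adapted norm. Completion of squares gives, along every trajectory,
$$J_t+P_\star[x(t)]=P_\star[x(0)]+\int_0^t|u+K_\star x|^2\,d\tau. \tag{4}$$

### B. Detectability & Reachable Subspace

**Lemma 1:** There are $a>0$, $\delta\in(0,1]$, and a squared norm $H$ with $\delta|x|^2\le H(x)\le|x|^2$ such that every trajectory satisfies
$$H(x(t))\le e^{-at}H(x(0))+J_t .$$

*Proof:* Choose a bounded $L$ with $\|e^{(A-LS^{1/2})t}\|\le M_Le^{-at}$, and let $|\cdot|_L$ be the adapted norm. Put $m:=M_L(\|B\|^2+\|L\|^2)^{1/2}$. Variation of constants gives
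$$|x(t)|_L\le e^{-at}|x(0)|_L+m\int_0^te^{-a(t-\tau)}\big(S[x]+|u|^2\big)^{1/2}d\tau .$$
The weights $e^{-at}$ and $ae^{-a(t-\tau)}d\tau$ have total mass one. Jensen's inequality therefore yields $|x(t)|_L^2\le e^{-at}|x(0)|_L^2+(m^2/a)J_t$. Take $\delta:=1/\max\{M_L^2,m^2/a\}$ and $H:=\delta|\cdot|_L^2$. ■

Let $\mathcal X_c$ be the closed span of $\{e^{At}Bu:t\ge0,\ u\in\mathcal U\}$. It contains the range of $B$, and every trajectory that starts in $\mathcal X_c$ stays there.

**Assumption 1:** For every $\beta>0$, there are a bounded $F$ and $M_F\ge1$ such that $|e^{(A-BF)t}x|\le M_Fe^{-\beta t}|x|$ for all $x\in\mathcal X_c$ and $t\ge0$.

The feedback $F$ is used only in the analysis.

## III. Generalized Policy Iteration

### A. Integral GPI in Operator Form

By the semigroup property, $k$ backups of length $T$ equal one backup of length $\gamma=kT$. Fix $\gamma\in(0,\infty)$ and a bounded $P_0\ge0$. Set $K_0:=B^*P_0$, $A_i:=A-BK_i$, and $E_i:=e^{A_i\gamma}$.

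**Algorithm 1: Integral GPI**

*Policy Evaluation:*
$$P_{i+1}[x]=\int_0^\gamma\big(S[e^{A_i\tau}x]+|K_ie^{A_i\tau}x|^2\big)d\tau+P_i[E_ix]. \tag{5}$$
*Policy Improvement:*
$$K_{i+1}=B^*P_{i+1}. \tag{6}$$

Let $\Psi_i:=E_0E_1\cdots E_{i-1}$, with $\Psi_0:=I$. The trajectory from $x$ that uses $K_{i-1},\dots,K_0$ in this order, each for time $\gamma$, ends at $\Psi_ix$. Along it,
$$P_i[x]=J_{i\gamma}+P_0[\Psi_ix]. \tag{7}$$
By (4), the error $D_i:=P_i-P_\star$ obeys
$$D_{i+1}[x]=\int_0^\gamma|B^*D_ie^{A_i\tau}x|^2d\tau+D_i[E_ix],\qquad A_i=A_\star-BB^*D_i. \tag{8}$$

**Lemma 2:** For $x\in D(A)$,
$$P_{i+1}[x]-P_i[x]=\int_0^\gamma Ric(P_i)[e^{A_i\tau}x]\,d\tau, \tag{9}$$
$$Ric(P_{i+1})[x]=Ric(P_i)[E_ix]-|(K_{i+1}-K_i)x|^2. \tag{10}$$

*Proof:* Since $D(A_i)=D(A)$, the function $x(t)=e^{A_it}x$ is a classical solution. Differentiating $P_i[x(t)]$ and using (2) gives (9). By (5),
$$P_{i+1}[x(t)]=\int_t^{t+\gamma}\big(S[x(\tau)]+|K_ix(\tau)|^2\big)d\tau+P_i[x(t+\gamma)].$$
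Differentiate at $t=0$ and apply (2), with $K=K_i$, to both $P_{i+1}$ and $P_i$. This gives (10). ■

**Assumption 2:** There is a bounded operator $Z$ from $\mathcal X$ into a Hilbert space such that $Ric(P_0)[x]\le|Zx|^2$ on $D(A)$ and
$$h:=\int_0^\infty\|Ze^{A_\star t}B\|_{HS}^2\,dt<\infty .$$

Neither $Z$ nor $h$ has to be small. By (3), $h$ is finite whenever $B$ or $Z$ is Hilbert–Schmidt. For example, $P_0=0$ qualifies, with $Z=S^{1/2}$, if there are finitely many inputs or if $S$ has finite rank.

Assumptions 1 and 2 are in force for the rest of this section.

### B. Policy Evaluation Step of I-GPI

Put $Z_i:=Z\Psi_i$. By (10), the form $N_i[x]:=|Z_ix|^2-Ric(P_i)[x]$ is nonnegative on $D(A)$. Hence (9) splits the update as
$$P_{i+1}-P_i=W_i^+-W_i^-,\qquad W_i^+[x]:=\int_0^\gamma|Z_ie^{A_i\tau}x|^2d\tau, \tag{11}$$
where $W_i^\pm$ are bounded and nonnegative, and $W_i^-[x]=\int_0^\gamma N_i[e^{A_i\tau}x]d\tau$ on $D(A)$. Define $\nu_i:=\|B^*W_i^-B\|$.

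For the trajectory from $x$ with input $u=-K_ix(\cdot)+w$, let
$$\mathcal D_t(x,w):=P_i[x]+\int_0^t\big(|w|^2+|Z_ix(\tau)|^2\big)d\tau-J_t-P_i[x(t)]. \tag{12}$$
We suppress the index $i$ and write $\mathcal D:=\mathcal D_\gamma$.

**Lemma 3:** $\mathcal D_t$ is a nonnegative quadratic form. Moreover,
$$\mathcal D(x,0)=W_i^-[x],\qquad \mathcal D(0,w)\le\nu_i\|w\|_1^2 .$$

*Proof:* The equality follows from (5) and (11). For the mild solution of $\dot x=A_ix+f$, define
$$\tilde{\mathcal D}_t(x,f):=P_i[x]-P_i[x(t)]+\int_0^t\big(|Z_ix|^2-S[x]-|K_ix|^2+2\,\mathrm{Re}\langle P_ix,f\rangle\big)d\tau .$$
This form is continuous on $\mathcal X\times L^1(0,t;\mathcal X)$, and $\tilde{\mathcal D}_t(x,Bw)=\mathcal D_t(x,w)$.

If $x\in D(A)$ and $f\in C([0,t];D(A))$, the solution is classical, and (2) gives $\tilde{\mathcal D}_t=\int_0^tN_i[x(\tau)]d\tau\ge0$. The seminorm $N_i[\cdot]^{1/2}$ is continuous in the graph norm. Minkowski's inequality, applied to $x(\tau)=\int_0^\tau e^{A_i(\tau-s)}f(s)ds$, therefore gives
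$$\tilde{\mathcal D}_\gamma(0,f)^{1/2}\le\int_0^\gamma W_i^-[f(s)]^{1/2}ds .$$
Both inequalities extend by density. Now take $f=Bw$. ■

Next, define
$$V_i(x):=P_i[x]+H(x),\qquad p_i:=\sup\{P_i[x]:x\in\mathcal X_c,\ |x|\le1\},$$
$$c:=\frac{\|Z\|^2}{\delta},\qquad \Lambda:=e^{1+c\gamma},\qquad \mu:=\delta(1-e^{-a\gamma}),\qquad \theta_i:=\prod_{j=1}^i\Big(1-\frac{\mu}{1+p_j}\Big)\le1 .$$

**Lemma 4:** For $x\in\mathcal X_c$,
$$\delta|\Psi_ix|^2\le\theta_iV_i(x),\qquad |Z_ix|^2\le c\,\theta_iV_i(x). \tag{13}$$
The trajectory from $x$ with $u=-K_ix(\cdot)+w$ satisfies
$$H(x)+J_\gamma+P_i[x(\gamma)]\le e^{c\gamma\theta_i}\big(V_i(x)+\|w\|_2^2\big). \tag{14}$$
In particular, $V_{i+1}\le e^{c\gamma\theta_i}V_i$ on $\mathcal X_c$.

*Proof:* By Lemma 1 and (5),
$$V_j(E_jx)\le V_{j+1}(x)-\mu|x|^2\le\Big(1-\frac{\mu}{1+p_{j+1}}\Big)V_{j+1}(x).$$
Iterating gives $V_0(\Psi_ix)\le\theta_iV_i(x)$, which implies (13).

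Let $\phi(t):=H(x)+J_t+P_i[x(t)]$. Lemma 1 gives $V_i(x(t))\le\phi(t)$. Thus $\mathcal D_t\ge0$ and (13) yield
$$\phi(t)\le V_i(x)+\|w\|_2^2+c\,\theta_i\int_0^t\phi(\tau)\,d\tau,\qquad 0\le t\le\gamma .$$
Gronwall's inequality proves (14). ■

The next lemma shows that $\nu_i$ is usually moderate, however large $P_i$ may be. Set
$$\bar h:=\Lambda(1+\|P_\star\|/\delta)h,\qquad \bar\nu:=\|B\|^2\|P_0\|+4\bar h+1 .$$

**Lemma 5:** For every $i$, $\operatorname{tr}(B^*W_i^+B)\le\bar h$. For every $N$, at most $N/4$ of the indices $i<N$ have $\nu_i>\bar\nu$.

*Proof:* The trace equals $\|\mathcal G\|_{HS}^2$, where
$$\mathcal Gw:=Z_i\int_0^\gamma e^{A_i(\gamma-\tau)}Bw(\tau)\,d\tau,\qquad w\in L^2(0,\gamma;\mathcal U).$$
Start at zero, apply $u=-K_ix+w$ for time $\gamma$, and then apply $K_{i-1},\dots,K_0$, each for time $\gamma$. At the final time $t=(i+1)\gamma$, we have $Zx(t)=\mathcal Gw$. By (7) and (14), $J_t\le\Lambda\|w\|_2^2$.

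Put $v:=u+K_\star x$. Equation (4) and Lemma 1 give
$$\int_0^t|v|^2d\tau=J_t+P_\star[x(t)]\le\Lambda(1+\|P_\star\|/\delta)\|w\|_2^2 .$$
Also, $\mathcal Gw=\int_0^tZe^{A_\star(t-\tau)}Bv(\tau)d\tau$. So $\mathcal G$ is the bounded linear map $w\mapsto v$ followed by an operator of squared Hilbert–Schmidt norm at most $h$. This proves the trace bound.

Summing (11) and using $P_N\ge0$ gives
$$\sum_{i<N}B^*W_i^-B\le\|B\|^2\|P_0\|\,I+\sum_{i<N}B^*W_i^+B .$$
Suppose that $n$ of these indices have $\nu_i>\bar\nu$. For each, pick a unit vector $e_i$ with $W_i^-[Be_i]>\bar\nu$. Compress the inequality to the span of these vectors, whose dimension is at most $n$, and take traces. The result is $n\bar\nu\le n\|B\|^2\|P_0\|+N\bar h$, so $n\le N/4$. ■

We use Assumption 1 only at the rate
$$\beta:=\max\{6400\,\bar\nu\Lambda^6,\ 3(c+1/\gamma)\}. \tag{15}$$
Fix the corresponding $F$, $M_F$, and adapted norm $|\cdot|_\beta$ on $\mathcal X_c$. Define
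$$r_i:=1+\sup_{x\in\mathcal X_c,\,|x|_\beta\le1}V_i(x),\qquad \Gamma:=\frac{\|S\|+\|F\|^2}{2\beta},\qquad \bar r:=4(\Gamma+1)\Lambda^3 .$$

**Lemma 6:** Always $r_{i+1}\le\Lambda r_i$. If $\nu_i\le\bar\nu$ and $r_i\ge\bar r$, then $r_{i+1}\le\Lambda^{-3}r_i$.

*Proof:* The first claim follows from Lemma 4. For the second, take $x\in\mathcal X_c$ with $|x|_\beta\le1$, and put
$$y(t):=e^{(A-BF)t}x,\qquad w:=(K_i-F)y .$$
Then $y$ is the trajectory associated with $(x,w)$ in (12). Let $\kappa<\infty$ be the supremum of $\|w\|_2$ over all such $x$.

On $[j/\beta,(j+1)/\beta]$, the signal $w$ is the one generated by the initial state $y(j/\beta)$, whose adapted norm is at most $e^{-j}$. Since $1/\beta\le\gamma$, its $L^2$ norm on that interval is at most $e^{-j}\kappa$. Summing the Cauchy–Schwarz bounds gives
$$\|w\|_1\le2\kappa/\sqrt\beta. \tag{16}$$

Let $e(t):=y(t)-e^{A_it}x=\int_0^te^{A_i(t-s)}Bw(s)ds$. Evaluating (12) at $(x,w)$ and at $(x,0)$ and subtracting, we obtain
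$$\begin{aligned}P_{i+1}[x]+\|w\|_2^2={}&J_\gamma+P_i[y(\gamma)]+\big(\mathcal D(x,w)-\mathcal D(x,0)\big)\\&+\big(\|Z_i(y-e)\|_2^2-\|Z_iy\|_2^2\big),\end{aligned} \tag{17}$$
where $J_\gamma$ is the cost along $y$. Here $J_\gamma\le\Gamma$ and $P_i[y(\gamma)]\le e^{-2\beta\gamma}r_i$.

Put $\eta:=2\sqrt{\bar\nu/\beta}\le1$ and $\rho:=r_i+\kappa^2$. Lemma 3 and (16) give $\mathcal D(0,w)\le\eta^2\rho$. Since $\|B^*W_i^+B\|\le\bar h\le\bar\nu$, Minkowski's inequality also gives $\|Z_ie\|_2^2\le\eta^2\rho$. By (13), $\|Z_iy\|_2^2\le cr_i/(2\beta)\le\rho/2$, and then (12) gives $\mathcal D(x,w)\le3\rho/2$.

By Cauchy–Schwarz, the first bracket in (17) is at most $2\sqrt{\mathcal D(x,w)\mathcal D(0,w)}\le\sqrt6\,\eta\rho$. The second is at most $(\sqrt2+1)\eta\rho$. Hence
$$P_{i+1}[x]+\|w\|_2^2\le\Gamma+\epsilon(r_i+\kappa^2),\qquad \epsilon:=5\eta+e^{-2\beta\gamma},$$
and (15) ensures $\epsilon\le\Lambda^{-3}/4$.

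Dropping $P_{i+1}[x]$ and taking the supremum gives $\kappa^2\le2\Gamma+r_i$. Substituting back gives $P_{i+1}[x]\le2\Gamma+2\epsilon r_i$. Since $H(x)\le1$,
$$r_{i+1}\le2(\Gamma+1)+\tfrac12\Lambda^{-3}r_i\le\Lambda^{-3}r_i .\qquad■$$

### C. Stability & Convergence of I-GPI

**Theorem 1:** Under Assumptions 1 and 2, for every $\gamma\in(0,\infty)$ there is a constant $C_0$ such that (5)–(6) has the following properties.

1. (**convergence**) $\|P_i-P_\star\|\le C_0e^{-2\alpha\gamma i}$ for all $i\ge0$.
2. (**stability**) $\|e^{A_it}\|\le M_\star e^{-\alpha t/2}$ as soon as $e^{2\alpha\gamma i}\ge2M_\star\|B\|^2C_0/\alpha$.
3. (**independence of dimension**) $C_0$ depends only on $\gamma,\alpha,M_\star,a,\delta,M_F$ and on upper bounds for $h$ and the norms of $B,S,P_0,P_\star,Z,F$. Here $F$ and $M_F$ belong to the rate (15), computed from those bounds.

*Proof:* In the preceding lemmas, $h$ and the listed norms may be replaced by upper bounds. Below, $C$ denotes constants depending only on the data in item 3. The same is true of all geometric decay estimates.

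*Step 1: boundedness on $\mathcal X_c$.* Let $n$ count the indices $i<N$ with $\nu_i\le\bar\nu$ and $r_i\ge\bar r$. Lemma 6 gives $1\le r_N\le r_0\Lambda^{N-4n}$, so $n\le(N+\ln r_0)/4$. By Lemma 5, at least $N/2-(\ln r_0)/4$ indices $i<N$ therefore have $r_i<\bar r$. At each of them, $1+p_i\le M_F^2\bar r$. Consequently,
$$\theta_N\le\Big(1-\frac{\mu}{M_F^2\bar r}\Big)^{N/2-(\ln r_0)/4-1},\qquad r_0\le2+\|P_0\| .$$
Thus $\theta_i$ decays geometrically. In particular it is summable, and Lemma 4 gives $p_i\le C$ for *all* $i$.

For $x\in\mathcal X_c$ and $0\le\tau\le\gamma$, it follows that
$$|K_ix|+|e^{A_i\tau}x|\le C|x|,\qquad |\Psi_ix|^2+|Z_ix|^2+W_i^+[x]\le C\theta_i|x|^2. \tag{18}$$
Indeed, $|K_ix|\le\|B\|p_i|x|$ because $B$ maps into $\mathcal X_c$, and $\delta|e^{A_i\tau}x|^2\le V_{i+1}(x)$ by Lemma 1. The other bounds follow from (13).

*Step 2: convergence on $\mathcal X_c$.* Let $x\in\mathcal X_c$. Equations (8) and (18) give the lower bound
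$$D_i[x]\ge D_0[\Psi_ix]\ge-C\theta_i|x|^2 .$$
For an upper bound, take $y(t):=e^{A_\star t}x$ and $w:=(K_i-K_\star)y$. By (4) and (12),
$$\mathcal D(x,w)\ge D_i[x]-D_i[y(\gamma)]+\|w\|_2^2. \tag{19}$$

The trajectory associated with $(0,w)$ is $e(t)=y(t)-e^{A_it}x$, and $|e(t)|\le C|x|$. Let $u$ and $J_\gamma$ be its input and cost. Lemma 1 gives $\delta|e(t)|^2\le J_\gamma$ on $[0,\gamma]$. Since $w=u+K_ie$, (18) implies $J_\gamma\ge\lambda\|w\|_2^2$ for some $\lambda\in(0,1/2]$ depending only on the data. Therefore
$$\mathcal D(0,w)\le(1-\lambda)\|w\|_2^2+C\theta_i|x|^2 .$$
By convexity,
$$\mathcal D(x,w)\le\frac{\mathcal D(x,0)}{\lambda}+\frac{\mathcal D(0,w)}{1-\lambda}\le\frac{W_i^-[x]}{\lambda}+\|w\|_2^2+C\theta_i|x|^2 .$$
Combining this with (19), (11), and (18) yields
$$D_{i+1}[x]\le(1-\lambda)D_i[x]+\lambda D_i[e^{A_\star\gamma}x]+C\theta_i|x|^2 .$$
So $d_i:=\sup\{D_i[x]:x\in\mathcal X_c,\ |x|_\star\le1\}\ge0$ satisfies
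$$d_{i+1}\le(1-\lambda+\lambda e^{-2\alpha\gamma})d_i+C\theta_i .$$
Together with the lower bound, this shows that $\varepsilon_i$, the norm of the compression of $D_i$ to $\mathcal X_c$, decays geometrically.

*Step 3: the whole space and the rate.* Let $q_i$ be the supremum of $|\langle D_ix,y\rangle|$ over $x\in\mathcal X$ and $y\in\mathcal X_c$ with $|x|_\star,|y|_\star\le1$. Let $\hat q_i$ be the same supremum with $y\in\mathcal X$. For any $x\in\mathcal X$,
$$e^{A_i\tau}x-e^{A_\star\tau}x=-\int_0^\tau e^{A_i(\tau-s)}BB^*D_ie^{A_\star s}x\,ds\ \in\mathcal X_c .$$
By (18), both this difference and $B^*D_ie^{A_i\tau}x$ have norm at most $Cq_i|x|$ for $\tau\le\gamma$. If $x\in\mathcal X_c$, both have norm at most $C\varepsilon_i|x|$.

Insert these bounds into the polarized form of (8). The main term is $\langle D_ie^{A_\star\gamma}x,e^{A_\star\gamma}y\rangle$, and each other term in the expansion of $\langle D_iE_ix,E_iy\rangle$ contains one of the differences above. We obtain
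$$q_{i+1}\le(e^{-2\alpha\gamma}+C\varepsilon_i)q_i,\qquad \hat q_{i+1}\le e^{-2\alpha\gamma}\hat q_i+Cq_i^2 .$$
Since $\varepsilon_i$ is summable, $q_i\le Ce^{-2\alpha\gamma i}$, and then $\hat q_i\le Ce^{-2\alpha\gamma i}$. This proves items 1 and 3.

Item 2 follows from the perturbation bound $\|e^{A_it}\|\le M_\star\exp\big((-\alpha+M_\star\|B\|^2\|D_i\|)t\big)$. ■

*Remark 1:* The exponent cannot be improved in general. For a scalar plant with $D_0>0$, (8) gives $D_{i+1}/D_i\to e^{2A_\star\gamma}$.

*Remark 2:* Any family of plants sharing the data in item 3 shares one iteration bound. In particular, the bound is mesh-independent for discretizations that preserve those data.

## IV. Delay, Parabolic & Transport Equations

### A. Convergence from Every Initial Value

When the plant smooths its state, Assumption 2 becomes true after finitely many iterations.

**Corollary 1:** Let (1) be exponentially stabilizable and detectable, and of one of the following types.

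1. (**retarded**) It is the realization on $\mathbb R^n\times L^2(-d,0;\mathbb R^n)$ of
$$\dot\xi(t)=\sum_{j=0}^lG_j\xi(t-\tau_j)+\int_{-d}^0G(s)\xi(t+s)\,ds+B_0u(t),$$
with $0\le\tau_j\le d$, $G\in L^2$, and $u(t)\in\mathbb R^m$.
2. (**parabolic**) $A$ generates an analytic semigroup and has compact resolvent. In addition, either $\dim\mathcal U<\infty$ or the resolvent lies in a Schatten class $\mathcal S_p$ with $p<\infty$.

Then, for every bounded $P_0\ge0$ and every $\gamma\in(0,\infty)$, we have $\|P_i-P_\star\|=O(e^{-2\alpha\gamma i})$, and all but finitely many $K_i$ are exponentially stabilizing.

*Proof:* Complexify if necessary. We first show that some iterate satisfies Assumption 2.

In the retarded case, $D(A)=\{(\varphi(0),\varphi):\varphi\in H^1\}$, and the $H^1$ norm dominates the graph norm [18, Sec. 2.4]. Under any fixed finite sequence of bounded gains, each term on the right of the delay equation is bounded in $L^2(0,t)$ by a multiple of $|x(0)|$. Hence so is $\|\xi\|_{H^1(0,t)}$. It follows that $A\Psi_j$ is bounded once $j\gamma\ge d$. By Rellich's theorem, the same estimate shows that $e^{At}$ is compact for $t\ge d$. Now (10) gives
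$$Ric(P_j)[x]\le Ric(P_0)[\Psi_jx]\le c_1|x|^2$$
for some $c_1$. Since $B$ has finite rank, $P_j$ satisfies Assumption 2.

In the parabolic case, $e^{At}$ is compact for $t>0$, and the bounded perturbation $A_0$ also generates an analytic semigroup. Put $E:=e^{A_0\gamma/2}$. Then $AE$ is bounded, so
$$Ric(P_1)[x]\le Ric(P_0)[E^2x]\le c_1|Ex|^2 .$$
If $\dim\mathcal U<\infty$, this proves Assumption 2 for $P_1$. Otherwise $(\lambda-A_0)^{-1}\in\mathcal S_p$ for large $\lambda$. Then $E=(\lambda-A_0)^{-j}(\lambda-A_0)^jE$, with an integer $j\ge p/2$, is Hilbert–Schmidt, and the same conclusion holds.

It remains to check Assumption 1. In both cases the semigroup restricted to $\mathcal X_c$ is eventually compact. For any $\beta$, the space $\mathcal X_c$ therefore splits into closed invariant subspaces $\mathcal X_1\oplus\mathcal X_2$, where $\mathcal X_1$ is finite-dimensional and the growth bound on $\mathcal X_2$ is below $-\beta$ [19, Sec. V.3]. The subsystem on $\mathcal X_1$ is controllable, by the definition of $\mathcal X_c$. Place its poles to the left of $-\beta$ using a feedback that vanishes on $\mathcal X_2$ and on $\mathcal X_c^\perp$. The closed loop on $\mathcal X_c$ is block triangular, with growth bound below $-\beta$.

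Theorem 1, applied from $P_j$ or $P_1$, completes the proof. ■

*Remark 3:* The Schatten condition holds for reaction–advection–diffusion equations with bounded coefficients and Dirichlet conditions on smooth bounded domains of any dimension. Distributed control on a subdomain is therefore covered.

### B. Divergence for a Transport Equation

On the real space $L^2(0,\infty)$, consider
$$\partial_tx+\partial_\xi x=-\xi x+b(\xi)u(t),\qquad x(t,0)=0,\qquad S=0. \tag{20}$$
Its semigroup is $(e^{At}f)(\xi)=e^{-\xi t+t^2/2}f(\xi-t)$ for $\xi\ge t$, and zero otherwise. Thus $\|e^{At}\|\le e^{-t^2/2}$, Assumption 1 holds with $F=0$, and $P_\star=0$.

We take $P_0[x]=\langle x,z\rangle^2$ and reduce I-GPI to scalar functions. With $\chi(t):=e^{At}b$, put
$$g_i(t):=\langle\Psi_i\chi(t),z\rangle,\quad \pi_i(s,t):=\langle P_i\chi(s),\chi(t)\rangle,\quad \ell_i(t):=\pi_i(0,t),\quad \sigma_i:=g_i(0).$$
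Then $\pi_0(s,t)=g_0(s)g_0(t)$. The input $u_i^t$ produced by $K_i$ from the state $\chi(t)$ solves
$$u_i^t(\tau)+(\ell_i*u_i^t)(\tau)=-\ell_i(t+\tau),\qquad 0\le\tau\le\gamma, \tag{21}$$
where $*$ is causal convolution. Let $m_i^t$ be the measure with a unit atom at $t+\gamma$ and density $r\mapsto u_i^t(\gamma-r)$ on $[0,\gamma]$. Since $E_i\chi(t)=\int\chi\,dm_i^t$,
$$g_{i+1}(t)=\int g_i\,dm_i^t,\qquad \pi_{i+1}(s,t)=\int_0^\gamma u_i^su_i^t\,d\tau+\iint\pi_i\,dm_i^s\,dm_i^t. \tag{22}$$
By induction, $g_i$ on $[0,t]$ and $\pi_i$ on $[0,t]^2$ depend only on $g_0$ on $[0,t+i\gamma]$. We call this property *causality*.

**Lemma 7:** Let $n\ge1$ and $\kappa\sigma_n=-\lambda^2<0$. Consider perturbed data, marked by tildes and indexed by $\omega\in(2\pi/\gamma)\mathbb N$. Suppose that $\tilde g_0=g_0$ on $[0,n\gamma]$ and that, uniformly on $[0,(n+1)\gamma]$ as $\omega\to\infty$,
$$\tilde g_0=g_0+\psi+o(1),\qquad \psi(t):=2\kappa(t-n\gamma)_+\cos\omega t .$$
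Then $\tilde\sigma_i=\sigma_i$ for $i\le n$, and $\tilde\sigma_{n+1}\to\sigma_{n+1}+2\kappa\sinh(\lambda\gamma)/\lambda$.

*Proof:* The first claim is causality. We next show that, for $0\le i\le n$ and uniformly in $s\le(n-i)\gamma$ and $t\le(n-i+1)\gamma$,
$$\begin{aligned}\tilde g_i(t)&=g_i(t)+\psi(t+i\gamma)+o(1),\\ \tilde\pi_i(s,t)&=\pi_i(s,t)+g_i(s)\psi(t+i\gamma)+o(1).\end{aligned} \tag{23}$$
This is immediate for $i=0$. Assume it for some $i<n$, and take $s\le(n-i-1)\gamma$ and $t\le(n-i)\gamma$. By causality, $g_i$ and $\pi_i$ are unchanged for arguments in $[0,(n-i)\gamma]$. Hence $u_i^s$, $m_i^s$, and the kernel of (21) are unchanged.

We use the Riemann–Lebesgue lemma, which holds uniformly for integrands depending continuously on compact parameters. Applied to the solution of (21), it gives
$$\tilde u_i^t(\tau)-u_i^t(\tau)=-\sigma_i\psi(t+\tau+i\gamma)+o(1).$$
In (22), this difference is integrated against continuous functions independent of $\omega$, so it contributes $o(1)$. Only the atom at $t+\gamma$ makes a nonvanishing contribution, and it gives (23) for $i+1$.

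At $i=n$, we obtain on $[0,\gamma]$
$$\tilde g_n(t)=g_n(t)+2\kappa t\cos\omega t+o(1),\qquad \tilde\ell_n(t)=\ell_n(t)-2\lambda^2t\cos\omega t+o(1).$$
By (21)–(22), $\sigma_{n+1}=\zeta(\gamma)$, where $\zeta:=g_n+g_n*u_n^0$ solves $\zeta+\ell_n*\zeta=g_n$. The function $\phi(t):=\kappa\sinh(\lambda t)/\lambda$ solves $\phi-\lambda^2\,t*\phi=\kappa t$. Moreover,
$$(2t\cos\omega t)*(2\phi\cos\omega t)=2(t*\phi)\cos\omega t+o(1),$$
while convolutions with just one oscillating factor are $o(1)$. Hence $\zeta+2\phi\cos\omega t$ solves the equation for $\tilde\zeta$ up to $o(1)$. The kernels $\tilde\ell_n$ are uniformly bounded, so Gronwall's inequality gives $\tilde\zeta(\gamma)\to\zeta(\gamma)+2\phi(\gamma)$. ■

**Theorem 2:** For every $\gamma>0$, there are $b,z\in L^2(0,\infty)$ such that I-GPI for (20), started at $P_0[x]=\langle x,z\rangle^2$, satisfies
$$K_0=K_\star=0,\qquad \|P_i\|\ge\|K_i\|\ge2^{2^i}\quad(i\ge1).$$

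*Proof:* Put $\xi_n:=(n+1)^2\gamma$, $I_n:=[\xi_n-\gamma,\xi_n]$, and $I_n':=[\xi_n+n\gamma,\xi_n+(n+1)\gamma]$. These intervals occur in the order $I_0,I_0',I_1,I_1',\dots$ and have disjoint interiors. Set
$$b(\xi):=e^{-\xi^2/2}\sum_{n\ge0}\mathbf 1_{I_n}(\xi)\cos\omega_n\xi,\qquad z(\xi):=4e^{\xi^2/2}\sum_{n\ge0}\kappa_n\mathbf 1_{I_n'}(\xi)\cos\omega_n\xi .$$
The Gaussian weights cancel in $g_0(t)=\langle e^{At}b,z\rangle$. For $j<n$, the translate $I_n+t$ never meets $I_j'$, and $I_j+t$ does not meet $I_n'$ while $t\le(n+1)\gamma$. Thus adding the $n$-th terms to the partial sums changes $g_0$ on $[0,(n+1)\gamma]$ by
$$4\kappa_n\int_{(I_n+t)\cap I_n'}\cos\omega_n(\xi-t)\cos\omega_n\xi\,d\xi=2\kappa_n(t-n\gamma)_+\cos\omega_nt+O(1/\omega_n).$$
The change is exactly zero for $t\le n\gamma$. It therefore has the form required in Lemma 7, and it leaves $\sigma_0,\dots,\sigma_n$ unchanged.

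Let $\epsilon_n:=\exp(-\xi_{n+1}^2)$. Since $\ln(1/\epsilon_n)$ is polynomial in $n$, there is $Q\ge2$ with $\gamma^7\epsilon_n^4Q^{2^n}\ge2\cdot7!$ for all $n\ge1$. We choose the parameters inductively so that $|\sigma_n|\ge Q^{2^n}$.

Take $\omega_0=0$ and $\kappa_0=Q^2/(4\gamma)$. Since $\langle b,z\rangle=0$, we have $K_0=0$ and $\sigma_1=g_0(\gamma)=Q^2$.

Suppose the terms of index below $n$ are fixed and $|\sigma_n|\ge Q^{2^n}$. If these terms already give $|\sigma_{n+1}|\ge Q^{2^{n+1}}$, take $\kappa_n=\omega_n=0$. Otherwise take $\kappa_n:=-\epsilon_n\operatorname{sgn}\sigma_n$, so that $\lambda^2=\epsilon_n|\sigma_n|$ in Lemma 7. The limiting change in $\sigma_{n+1}$ has magnitude
$$\frac{2\epsilon_n\sinh(\lambda\gamma)}{\lambda}\ge\frac{2\gamma^7\epsilon_n^4|\sigma_n|^3}{7!}\ge4Q^{2^{n+1}} .$$
A sufficiently large $\omega_n\in(2\pi/\gamma)\mathbb N$ therefore completes the induction step.

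Finally, $|b|^2\le\sqrt\pi/2<1$. Also $z\in L^2$, because $I_n'\subset[0,\xi_{n+1}]$ and $|\kappa_n|\le\epsilon_n$ for $n\ge1$. By causality, the full sums have the constructed values $\sigma_i$. Equation (7) gives $K_ib=P_i[b]\ge\sigma_i^2$, and the claimed bounds follow. ■

*Remark 4:* Both limiting algorithms succeed on this example. Policy iteration starts at the optimal gain, and the solution of the differential Riccati equation lies between $0$ and $e^{A^*t}P_0e^{At}$. Only Assumption 2 fails. By Theorem 1, I-GPI converges on the same plant if $z$ is replaced by any element of the dense set $D(A^*)$.

*Remark 5:* The choice $S=0$ is inessential. For small $\epsilon>0$, let $\Pi:=\epsilon\int_0^\infty e^{A^*t}e^{At}dt$. The plant $A+BB^*\Pi$ with the coercive weight $S=\epsilon I-\Pi BB^*\Pi$ has $P_\star=\Pi$ and $A_\star=A$. By (8), starting from $\Pi+P_0$ produces the same divergent errors.

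## V. Concluding Remarks

For the retarded and parabolic plants of Corollary 1, the global question of [1] has a positive answer. Every finite update horizon and every positive semidefinite start lead to the optimal regulator, and the policies are stabilizing after finitely many improvements. Theorem 2 shows that stabilizability and detectability alone do not give this conclusion on a general Hilbert space.

The results concern exact backups and bounded input operators, so they do not cover estimation errors, boundary control, or pure input delays. The constant $C_0$ is conservative, and early policies need not be stabilizing. It remains open whether Assumption 1 can be removed when Assumption 2 holds, which would extend the theorem to neutral delay equations and to damped wave equations with finitely many inputs.
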